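# Negative Curvature and the Limits of Riemannian Gradient Descent for Computing Augustin Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tsai, Cheng, and Li compute the order-$\alpha$ Augustin information by Riemannian gradient descent in the Poincaré metric, where their objective is geodesically smooth but need not be geodesically convex. We determine how much a different metric can help.

We consider all metrics on the positive orthant of $\mathbb R^N$ that make this objective geodesically $1$-smooth for every channel. The initial point and the step size (a constant, at most $3/2$) do not depend on the channel. We ask for the least $M$ such that the worst-case error is at most $M/t$ at every time $t$ up to a horizon $T\ge 2N^4$.

Fix $\alpha>0$ and let $N$ be large. Among metrics with Ricci curvature at least $-(N-1)\kappa$, where $0\le\kappa\le1$, the answer is $\min\{N,1/\kappa\}$ up to factors polylogarithmic in $T$. The Poincaré metric is nearly optimal under nonnegative Ricci curvature. In contrast, we construct for each $\varepsilon$ a metric of bounded curvature that reaches error $\varepsilon$ in $\mathcal O(\log^5(N/\varepsilon))$ iterations. This gain requires giving up geodesic convexity. A metric that also makes every objective geodesically convex does not exist for $\alpha<1$, and has $M=\Omega(N/\log^3N)$ for $\alpha\ge1$.

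## 1 Introduction

The Augustin information governs error exponents and cutoff rates in channel coding [3, 11, 16], and it is defined by an optimization problem. Represent a channel with $N$ outputs, together with its input distribution, by a finitely supported random probability vector $p$. We call $p$ an *instance*. Its Augustin information of order $\alpha>0$ is the minimum over the probability simplex of

$$f(x):=\mathbb E\,D_\alpha(p\Vert x),\qquad D_\alpha(p\Vert x):=\frac1{\alpha-1}\log\langle p^\alpha,x^{1-\alpha}\rangle .$$

At $\alpha=1$ one uses the Kullback–Leibler divergence $D(p\Vert x)$.

Wang et al. [20] remove the constraint by passing to

$$g(x):=\langle\mathbf 1,x\rangle+f(x),\qquad x\in\mathbb R^N_{++},$$

and run Riemannian gradient descent (RGD) on $g$. Their *hybrid* analysis takes convexity from the Euclidean metric and smoothness from the Poincaré metric. It gives an $\mathcal O(1/t)$ error bound whose constant depends on the trajectory.

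This analysis asks only one thing of the metric that drives the algorithm, namely that the objective be smooth in it. Many metrics qualify. Is one of them substantially better than the Poincaré metric? And does separating convexity from smoothness achieve anything that a single metric could not?

We answer both questions. A *scheme* consists of a metric in which $g$ is $1$-smooth for all instances, a constant step size of at most $3/2$, and an initial point (Definition 3.1). Let $E_t$ be its worst-case error in $g$ at time $t$, and let $M_T:=\max_{t\le T}tE_t$. For fixed $\alpha$, large $N$, and $T\ge2N^4$, we prove the following.

| Metric | Bound | Result |
|---|---|---|
| Poincaré | $M_T=\mathcal O(N\log^2T)$ | Proposition 4.5 |
| Any with nonnegative Ricci curvature | $M_T=\Omega(N/\log N)$ | Theorem 4.1 |
| Any in which every $g$ is also convex | $M_T=\Omega(N/\log^3N)$; none exists if $\alpha<1$ | Theorem 4.3 |
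| One with sectional curvatures in $[-1,1]$, depending on $T$ | $M_T=\mathcal O(\log^{10}T)$ | Theorem 5.1 |

The second row covers every flat metric. Hence no change of variables that keeps the objectives smooth removes the factor $N$ from gradient descent. The last row shows that curvature does remove it, and the third row shows that this is possible only in the hybrid setting. Corollary 5.2 gives the trade-off for intermediate curvatures. Finally, no fixed scheme has $E_t=o(1/(t\log t))$ (Theorem 4.4), so the exponent of $t$ in [20] cannot be improved.

These results concern RGD, not all algorithms. Our fast metric is an existence result about iteration counts, and we do not claim that its iterations are cheap.

**Notations.** We write $x^{(i)}$ for the $i$-th entry of $x$, $\Delta^N_+$ for the probability simplex, and $\Delta^N_{++}$ for its relative interior. Products, quotients, and scalar functions of vectors are entry-wise. For $y\in\Delta^N_+$, let $\Vert z\Vert_y^2:=\langle y,z^2\rangle$. The letters $c$ and $N_0$ denote positive absolute constants. The constant $C$ and the constants in $\mathcal O(\cdot)$ may depend on $\alpha$. We assume $N\ge2$ and set $1/0=\infty$.

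## 2 Related Work

### 2.1 Computing the Augustin Information

Fixed-point iterations are now known to converge linearly. Tsai et al. [18] proved this for $\alpha\in(1/2,1)\cup(1,3/2)$, and Chu, Tseng, and Li [8] for $\alpha\in(1/2,1)\cup(1,\infty)$. The latter also observed that the Fisher market analysis of Cheung, Cole, and Tao [6] covers $\alpha\in(0,1)$. Chu and Li [7] recently treated both ranges in one framework.

These methods remain the practical choice. Their analyses do not tell us what RGD can achieve under geodesic smoothness. Our results show that it can match their iteration counts up to polylogarithmic factors, but not under nonnegative Ricci curvature.

### 2.2 Curvature and Lower Bounds

Hamilton and Moitra [12], Criscitiello and Boumal [10], and Criscitiello [9] showed that negative curvature makes geodesically convex optimization harder. They fix the manifold and let an adversary choose the function. We fix the family of functions and let the algorithm designer choose the metric. Fast volume growth then becomes an advantage.

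Kunstner et al. [13] explained why gradient descent is slow on cross-entropy losses with rare classes in the softmax parametrization. We know of no earlier lower bound that holds uniformly over metrics as ours does. Its proof combines the argument for Besicovitch's inequality [4, Section 5.6] with Bishop's volume comparison [17].

### 2.3 Simulation by Gradient Descent

Amid and Warmuth [2] and Li et al. [15] express mirror flows as reparametrized gradient flows. Abbe et al. [1] simulate general learning algorithms by gradient descent, using additional parameters as memory. Our construction shares the idea of storing gradients in the parameters. However, it must keep the smoothness constant and the curvature bounded, and it has no additional coordinates. It uses an error-correcting code over the reals, in the spirit of Candès and Tao [5].

## 3 Preliminaries

### 3.1 Schemes

A $C^2$ function is *g-$1$-smooth* in a Riemannian metric $\mathfrak h$ if its second derivative along unit-speed geodesics is at most $1$. It is *g-convex* if this derivative is nonnegative.

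**Definition 3.1.** Fix $\alpha$ and $N$. A *scheme* consists of:

- a $C^\infty$ metric $\mathfrak h$ on $\mathbb R^N_{++}$ in which $g$ is g-$1$-smooth for every instance;
- a step size $\eta\in(0,3/2]$;
- an initial point $x_1$.

None of these depends on the instance. The iterates are $x_{t+1}=\exp_{x_t}(-\eta\operatorname{grad}g(x_t))$. With $g^\star:=\inf g$ and suprema over instances, define

$$E_t:=\sup\,\bigl(g(x_t)-g^\star\bigr),\qquad M_T:=\max_{t\le T}\,tE_t,\qquad \mathcal R_t:=\sup\, d_{\mathfrak h}(x_1,x_t).$$

Any smoothness constant can be made $1$ by scaling the metric, and this normalization fixes the unit of curvature. For $\lambda>0$ and $y\in\Delta^N_{++}$,

$$g(\lambda y)=\lambda-\log\lambda+f(y).\tag{1}$$

So the error in $g$ dominates the error of the normalized iterate in $f$. It is the quantity that the analysis in [20] controls.

**Lemma 3.2.** Every scheme has the following properties.

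1. The metric is complete.
2. $\Vert\operatorname{grad}g\Vert^2\le2(g-g^\star)$. In particular, $\sqrt{2(g-g^\star)}$ is $1$-Lipschitz.
3. $E_t$ is nonincreasing, $\mathcal R_T^2\le6TE_1$, and $\mathcal R_{2^k}\le\sum_{j=0}^{k-1}\sqrt{6\cdot2^jE_{2^j}}$.

### 3.2 The Objective Function

Define the Augustin map

$$A(x):=-x\nabla f(x)=\mathbb E\,A_p(x),\qquad A_p(x):=\frac{p^\alpha x^{1-\alpha}}{\langle p^\alpha,x^{1-\alpha}\rangle}\in\Delta_+^N .$$

By [16, Lemma 13], $f$ has a unique minimizer $x^\star$ on $\Delta^N_+$. It has the same support as $\mathbb Ep$ and satisfies $A(x^\star)=x^\star$. For $y\in\Delta^N_{++}$, put

$$K(y):=D(x^\star\Vert y),\qquad \operatorname{gap}(y):=f(y)-f(x^\star).$$

Inequalities of the following kind underlie the linear rates in [6, 7].

**Lemma 3.3.** We have $D(x^\star\Vert A(y))\le(1-\alpha)\bigl(K(y)-\operatorname{gap}(y)\bigr)$. If $\alpha\ge1$, then also $\operatorname{gap}(y)\le D(A(y)\Vert y)$.

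In particular, $\operatorname{gap}\le K$ for $\alpha<1$ and $K\le\operatorname{gap}$ for $\alpha>1$. The two are equal at $\alpha=1$.

The *noiseless* instance with input distribution $q$ has $p=e_i$ with probability $q^{(i)}$. For every $\alpha$, its objective and error are

$$g_q(x)=\langle\mathbf 1,x\rangle-\langle q,\log x\rangle,\qquad g_q(x)-g_q^\star=\Bigl\langle\mathbf 1,\;x-q+q\log\frac qx\Bigr\rangle\ge\Vert\sqrt x-\sqrt q\Vert_2^2 .\tag{2}$$

Write $g_i:=g_{e_i}$, and note that $g_i^\star=1$.

## 4 Lower Bounds over All Metrics

### 4.1 Metrics with Little Negative Curvature

**Theorem 4.1.** Let $\alpha>0$, $N\ge N_0$, and $\kappa\in[0,1]$. Consider a scheme whose metric has $\mathrm{Ric}\ge-(N-1)\kappa$.

1. If $E_T\le N^{-3}$, then $TE_1\ge c\min\{N\log N,1/\kappa\}$.
2. If $T\ge2N^4$, then $M_T\ge c\min\{N\log N,1/\kappa\}/\log^2N$.

Smoothness forces the solutions of the noiseless instances to occupy a large volume. The curvature bound then prevents them from all lying close to $x_1$. The next lemma makes this precise. Let $\mathrm{sn}_\kappa(r):=\sinh(\sqrt\kappa\,r)/\sqrt\kappa$ and $\mathrm{sn}_0(r):=r$.

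**Lemma 4.2.** In the setting of Theorem 4.1, suppose that $b\ge\log N$ and $E_T\le e^{-3b}$. Then

$$\mathrm{sn}_\kappa\bigl(\mathcal R_T+\sqrt b\bigr)\ge\sqrt{Nb}/70 .$$

*Proof.* For $\theta\in[b,2b]^{N-1}$, let $q(\theta)$ be the probability vector proportional to $(e^{-\theta},1)$. Its entries are at least $e^{-2b}/2$. Let $x_T(\theta)$ be the $T$-th iterate for $g_{q(\theta)}$. It is continuous in $\theta$, so the set $\Sigma$ of these iterates is compact.

By (2), every entry $z$ of $x_T(\theta)/q(\theta)$ satisfies $z-1-\log z\le2e^{-b}$. For large $N$, this gives

$$\Vert\log x_T(\theta)-\log q(\theta)\Vert_\infty\le1/2 .\tag{3}$$

*Covering a box.* For $i<N$, let

$$w^{(i)}(x):=g_i(x)-g_N(x)=\log\bigl(x^{(N)}/x^{(i)}\bigr).$$

By (3), $\Vert w(x_T(\theta))-\theta\Vert_\infty\le1$. Given $\theta'\in[b+1,2b-1]^{N-1}$, the map $\theta\mapsto\theta'+\theta-w(x_T(\theta))$ therefore sends $[b,2b]^{N-1}$ into itself. By Brouwer's theorem, some $x\in\Sigma$ has $w(x)=\theta'$.

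The map $w$ is constant on the ray $\{\lambda x:\lambda\ge1\}$. This ray leaves every compact set, so by completeness $d(\cdot,\Sigma)$ takes every nonnegative value on it. Put $U:=\{x:d(x,\Sigma)<\sqrt b\}$. We have shown that the image of $U$ under $(w,d(\cdot,\Sigma))$ contains

$$[b+1,2b-1]^{N-1}\times[0,\sqrt b).$$

*Bounding the Jacobian.* By (3), $g_i-1\le3b$ on $\Sigma$ for every $i$. Lemma 3.2 then gives $\Vert\operatorname{grad}g_i\Vert\le\sqrt{6b}+\sqrt b\le4\sqrt b$ on $U$. Hence $\Vert\operatorname{grad}w^{(i)}\Vert\le8\sqrt b$ on $U$. By Hadamard's inequality, the locally Lipschitz map $(w,d(\cdot,\Sigma))$ has Jacobian at most $(8\sqrt b)^{N-1}$ almost everywhere on $U$. The area formula yields

$$\operatorname{vol}U\ge\frac{(b-2)^{N-1}\sqrt b}{(8\sqrt b)^{N-1}}\ge\Bigl(\frac{\sqrt b}{16}\Bigr)^N .$$

*Comparing volumes.* The set $U$ lies in the ball of radius $r:=\mathcal R_T+\sqrt b$ about $x_1$. Let $\omega_N\le(2\pi e/N)^{N/2}$ be the volume of the Euclidean unit ball. Bishop's theorem [17] states that, in a complete manifold with $\mathrm{Ric}\ge-(N-1)\kappa$, such a ball has volume at most

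$$N\omega_N\int_0^r\mathrm{sn}_\kappa(s)^{N-1}\,\mathrm ds .$$

Since $\mathrm{sn}_\kappa'\ge1$, this is at most $\omega_N\,\mathrm{sn}_\kappa(r)^N$. Take $N$-th roots and use $16\sqrt{2\pi e}<70$. ∎

*Proof of Theorem 4.1.* Suppose that $E_T\le N^{-3}$. Apply Lemma 4.2 with $b=\log N$, and put $z:=\sqrt{N\log N}/70$. For large $N$, we have $\mathrm{sn}_\kappa^{-1}(z)\ge\operatorname{arcsinh}z\ge2\sqrt{\log N}$. Hence

$$\mathcal R_T\ge\tfrac12\,\mathrm{sn}_\kappa^{-1}(z)\ge\tfrac14\min\{z,\kappa^{-1/2}\}.\tag{4}$$

The first claim follows from $\mathcal R_T^2\le6TE_1$.

For the second claim, we may assume $M_T\le N$. Choose $k$ with $N^4\le2^k\le2N^4$. Then $E_{2^k}\le N^{-3}$, so (4) holds at time $2^k$. On the other hand, Lemma 3.2 gives $\mathcal R_{2^k}\le k\sqrt{6M_T}$. ∎

### 4.2 A Single Metric for Convexity and Smoothness

The next theorem makes no curvature assumption.

**Theorem 4.3.** Consider a scheme in whose metric $g$ is g-convex for every instance. Then $\alpha\ge1$. Moreover, for $N\ge N_0$:

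1. If $E_T\le1/N$, then $TE_1\ge cN/\log N$.
2. If $T\ge2N^4$, then $M_T\ge cN/\log^3N$.

Wang et al. [20] observed numerically that the objective is not g-convex in the Poincaré metric. Theorem 4.3 shows that, for $\alpha<1$, no instance-independent metric restores convexity while keeping smoothness.

### 4.3 The Rate and the Poincaré Metric

**Theorem 4.4.** Every scheme satisfies $\limsup_{t\to\infty}E_t\,t\log t\ge1/36$. If $N\ge N_0$ and $\mathrm{Ric}\ge0$, the limit superior is at least $cN$.

The algorithm of [20] nearly attains these lower bounds. To see this, we need a guarantee that does not refer to the trajectory.

**Proposition 4.5.** Let $L:=1+|1-\alpha|$. The iterates of [20],

$$x_1=\mathbf 1/N,\qquad x_{t+1}=x_t\exp\bigl((A(x_t)-x_t)/L\bigr),$$

are those of a scheme with a flat metric. They satisfy $E_t=\mathcal O\bigl(N\log^2(Nt)/t\bigr)$ for all $t\ge1$.

## 5 A Fast Metric of Bounded Curvature

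**Theorem 5.1.** Let $\alpha>0$, $N\ge N_0$, $\varepsilon\in(0,1/2]$, and $\kappa\in(0,1]$. There is a scheme, depending on these parameters, with step size $1$ and sectional curvatures in $[-\kappa,\kappa]$, such that

$$E_1\le C\log^5(N/\varepsilon),\qquad E_t\le\varepsilon\quad\text{for all }t\ge C\kappa^{-1}\log^5(N/\varepsilon).$$

The essential case is $\kappa=1$; the others follow by scaling the metric. Taking $\varepsilon=1/T$ and combining with Theorem 4.1 and Proposition 4.5 gives the trade-off.

**Corollary 5.2.** Let $\alpha>0$, $N\ge N_0$, $T\ge2N^4$, and $\kappa\in[0,1]$. The infimum of $M_T$ over schemes with $\mathrm{Ric}\ge-(N-1)\kappa$ lies between

$$\frac{c\,\min\{N,1/\kappa\}}{\log^2N}\qquad\text{and}\qquad C\min\{N,1/\kappa\}\log^{10}T .$$

The construction uses the relaxation introduced in [20]. By (1), the total mass $\lambda$ is driven by a term that is the same for all instances, so it can serve as a clock. As the clock advances, the metric carries the normalized iterate through a prescribed sequence of maps.

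### 5.1 From Instructions to Metrics

*Chart $j$* assigns to $y\in\Delta_{++}^N$ the vector $u=(\log(y^{(i)}/y^{(j)}))_{i\ne j}\in\mathbb R^{N-1}$. Write $F(u):=f(y)$. In every chart,

$$\nabla F=(y-A(y))_{i\ne j},\qquad \nabla^2F=\operatorname{Cov}_y+(\alpha-1)\,\mathbb E\operatorname{Cov}_{A_p(y)},\tag{5}$$

where $\operatorname{Cov}_y$ is $\operatorname{diag}(y)-yy^\top$ with row and column $j$ deleted. Thus $\Vert\nabla F\Vert_1\le2$, and $\nabla F$ is $C$-Lipschitz from $\ell_\infty$ to $\ell_1$.

**Definition 5.3.** A *$(\mu,\Lambda)$-instruction* consists of a chart, a symmetric matrix $P$ with $\Lambda^{-1}I\preceq P\preceq\mu I$, and a smooth map $\Theta=\mathrm{id}+\Xi$ of $\mathbb R^{N-1}$ such that:

- $\Vert\Xi\Vert_\infty\le1$ everywhere;
- $\mathrm{id}+\rho\,\Xi$ is a diffeomorphism for each $\rho\in[0,1]$;
- the first three derivatives of $\Xi$, and the inverse of $\mathrm d\Theta$, have Euclidean operator norm at most $\Lambda$.

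*Executing* the instruction replaces $u$ by $\Theta(u-P\nabla F(u)+e)$, where $e$ is any vector with $\Vert e\Vert_2\le\mu^{7/4}$.

**Lemma 5.4.** Let $\mu$ be sufficiently small in terms of $\alpha$, let $\Lambda\ge\max\{N,1/\mu\}$, and let $\kappa\in(0,1]$. For every list of $J\ge1$ such instructions, there is a scheme with step size $1$, sectional curvatures in $[-\kappa,\kappa]$, and $E_1\le CJ\log\Lambda$, with the following property. For every instance, some execution of the list from $\mathbf 1/N$ ends at a point $y$ such that

$$g(x_t)-g^\star\le\operatorname{gap}(y)+\mu\qquad\text{for all }t\ge C\kappa^{-1}J\log\Lambda .$$

The cost is only logarithmic in $\Lambda$. This is because, under negative curvature, lengths can grow exponentially as the clock advances.

### 5.2 Reading a Gradient without Extra Memory

An instruction sees the instance only through a tiny gradient step. To take a large step, we write part of the gradient into the low-order digits of other coordinates, and then read it back.

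Fix a block $S\subset\{1,\dots,N\}$, a chart $j\notin S$, and a small $\tau>0$. Write $u=(a,\tau^4\theta)$, where $a\in\mathbb R^S$, $\theta\in\mathbb R^m$, and $m=N-1-|S|$. We call the entries of $\theta$ *registers*. For a matrix $G\in\mathbb R^{m\times|S|}$ with $\Vert G\Vert\le1/20$, set

$$P_\pm:=\tau^4\begin{pmatrix}\tau^{-1}I&\pm G^\top\\ \pm G&\tau I\end{pmatrix}.$$

Then $\tfrac12\tau^5I\preceq P_\pm\preceq\mu I$ with $\mu:=2\tau^3$. A gradient step with $P_\pm$ adds approximately $\mp G\nabla_aF$ to the registers.

Let $Q$ be the increasing diffeomorphism of $\mathbb R$ with $Q(0)=0$ and $\tan(\pi Q(z))=\tau^2\tan(\pi z)$. It fixes $\frac12\mathbb Z$ and has $\tau^2\le Q'\le\tau^{-2}$. It maps every point at distance at least $\tau$ from $\mathbb Z+\frac12$ to within $\tau$ of $\mathbb Z$.

A *round* consists of two instructions:

1. the matrix $P_+$, with the map that applies $Q$ to every register;
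2. the matrix $P_-$, with an *update map* that leaves $\theta$ unchanged.

In round $k$, let $u_k$ be the point to which the update map is applied. Let $y_k$ and $\theta_k$ be the corresponding probability vector and registers, and let $\gamma_k:=\nabla_aF(u_k)$.

A continuous rounding map cannot succeed on all inputs; this is Lamport's "Buridan's principle" [14]. The next lemma shows that the gradient can nevertheless be read in all but a constant number of rounds, on every instance.

**Lemma 5.5.** There is an absolute integer constant $n_0$ for which the following holds. Let $N\ge N_0$ and $1\le|S|\le2N/n_0$, and let $\tau\le1/N$ be sufficiently small in terms of $\alpha$. There are a matrix $G$ and a smooth map $\mathrm{Dec}:\mathbb R^m\to\mathbb R^S$, both independent of the instance, such that:

1. $\Vert\mathrm{Dec}\Vert_2\le2$, and the first three derivatives of $\mathrm{Dec}$ are bounded by $\tau^{-\mathcal O(1)}$.
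2. In any execution of consecutive rounds, for all but at most $20$ values of $k$, the vector $\mathrm{Dec}(\theta_k)$ is within $7N\tau$ of the segment $[\gamma_k,\gamma_{k+1}]$.

### 5.3 The List of Instructions

For constants $C_1,C_2,C_3$, set

$$\tau:=(\varepsilon/N)^{C_3},\quad \ell:=\log\frac1\tau,\quad \sigma:=\frac1{C_2\ell^2},\quad R:=\lceil C_2\ell\rceil,\quad\nu:=\frac\sigma R,\quad\bar\alpha:=\min\{\alpha,1\}.$$

Partition $\{1,\dots,N\}$ into $n_0$ nonempty blocks of size at most $2N/n_0$. Fix two smooth functions:

- a nondecreasing $\psi$ that equals $2\log(1+z/2)$ for $z\ge-1$ and is constant for $z\le-2$;
- a cutoff $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

A *sweep at level $\delta$* visits each block $S$ in turn and performs $R$ rounds there. Its update map is $a\mapsto a+\nu V$, where

$$\widetilde V^{(i)}:=\psi\Bigl(\frac{-\mathrm{Dec}^{(i)}(\theta)}{y^{(i)}+\tau}\Bigr)\quad(i\in S),\qquad V:=\zeta\Bigl(\frac{\Vert\widetilde V\Vert_y^2}{C_1\min\{\delta,1\}}\Bigr)\widetilde V .\tag{6}$$

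Both vectors are extended by zero outside $S$. When decoding succeeds, this is a damped multiplicative update. When decoding fails, the cutoff limits the damage.

The list consists of sweeps at the levels $\delta=(1-\bar\alpha\sigma/2)^n\log N$ for $n=0,1,\dots$, as long as $\delta>\varepsilon/2$.

**Lemma 5.6.** The constants $C_1,C_2,C_3$ can be chosen, depending only on $\alpha$, so that the following hold. The list consists of $(2\tau^3,\tau^{-\mathcal O(1)})$-instructions. For every instance, every execution from $\mathbf 1/N$ ends at a point with $\operatorname{gap}\le\varepsilon/2$.

*Proof of Theorem 5.1.* There are $\mathcal O(\ell/\sigma)=\mathcal O(\ell^3)$ sweeps, and each has $\mathcal O(\ell)$ instructions. Apply Lemma 5.4 with $J=\mathcal O(\ell^4)$, $\log\Lambda=\mathcal O(\ell)$, and $\mu=2\tau^3\le\varepsilon/2$. ∎

## 6 Conclusion

For RGD with a constant step size in a metric that makes all Augustin objectives smooth, the best constant in a $1/t$ guarantee is determined, up to logarithms, by the allowed negative curvature. The Poincaré metric is nearly optimal among metrics of nonnegative Ricci curvature. Removing its factor $N$ requires both negative curvature and the failure of g-convexity, and with both it is possible.

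Two questions remain open. Our volume argument needs inverse-polynomial accuracy, and we do not know whether its conclusion holds at constant accuracy. We also do not know whether a fast metric can have an efficiently computable exponential map.

## References

[1] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190, 2021.

[2] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. arXiv:2002.10487, 2020.

[3] U. Augustin. *Noisy Channels*. Habilitation thesis, Universität Erlangen-Nürnberg, 1978.

[4] D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry*. AMS, 2001.

[5] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51(12), 2005.

[6] Y. K. Cheung, R. Cole, and Y. Tao. Dynamics of distributed updating in Fisher markets. In *ACM Conf. Economics and Computation*, 2018.

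[7] C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335, 2026.

[8] C.-N. Chu, W.-F. Tseng, and Y.-H. Li. A linearly convergent algorithm for Petz-Augustin means with applications to computing Petz-Augustin capacity and equilibrium prices in Fisher markets. arXiv:2502.06399, 2025.

[9] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

[10] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263, 2021.

[11] I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inf. Theory*, 41(1):26–34, 1995.

[12] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In *Adv. Neural Information Processing Systems*, 2021.

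[13] F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. In *Adv. Neural Information Processing Systems*, 2024.

[14] L. Lamport. Buridan's principle. *Found. Phys.*, 42, 2012.

[15] Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. arXiv:2207.04036, 2022.

[16] B. Nakiboğlu. The Augustin capacity and center. *Probl. Inf. Transm.*, 55:299–342, 2019.

[17] P. Petersen. *Riemannian Geometry*. Springer, third edition, 2016.

[18] C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li. Linear convergence in Hilbert's projective metric for computing Augustin information and a Rényi information measure. arXiv:2409.02640, 2024.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] G.-R. Wang, C.-E. Tsai, H.-C. Cheng, and Y.-H. Li. Computing Augustin information via hybrid geodesically convex optimization. In *IEEE Int. Symp. Information Theory*, 2024. arXiv:2402.02731.

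# Appendices

## A Proof of Lemma 3.2

Along a geodesic defined on a bounded interval, each $g_i$ is bounded above, because its second derivative is. The sets $\{x:\max_ig_i(x)\le\text{const}\}$ are compact in $\mathbb R^N_{++}$. So the geodesic stays in a compact set and can be extended. This proves completeness.

For every $\eta>0$, smoothness gives

$$g\bigl(\exp_x(-\eta\operatorname{grad}g(x))\bigr)\le g(x)-\eta(1-\eta/2)\Vert\operatorname{grad}g(x)\Vert^2 .$$

Taking $\eta=1$ proves the second claim.

For $\eta\le3/2$, the same inequality gives $d^2(x_t,x_{t+1})\le6(g(x_t)-g(x_{t+1}))$. By the Cauchy–Schwarz inequality, $d^2(x_s,x_t)\le6(t-s)E_s$ for $s\le t$. The third claim follows.

## B Proof of Lemma 3.3

On the support of $p$,

$$\log\frac{A_p(x^\star)}{A_p(y)}=(1-\alpha)\Bigl(\log\frac{x^\star}y-D_\alpha(p\Vert y)+D_\alpha(p\Vert x^\star)\Bigr).$$

Since $\mathbb EA_p(x^\star)=x^\star$, it follows that

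$$\mathbb E\,D(A_p(x^\star)\Vert A_p(y))=(1-\alpha)\bigl(K(y)-\operatorname{gap}(y)\bigr).$$

Joint convexity of $D$ gives the first claim.

For $\alpha\ge1$, the function $f\circ\exp$ is convex with gradient $-A$. So every $z\in\Delta^N_{++}$ satisfies

$$f(y)-f(z)\le\langle A(y),\log(z/y)\rangle\le D(A(y)\Vert y).$$

Let $z\to x^\star$.

## C Proof of Theorem 4.3

**Orders below one.** Suppose $\alpha<1$, and take the deterministic instance $p=\mathbf 1/N$. Then $g$ has the unique minimizer $\mathbf 1/N$. It is also bounded on $\Delta^N_{++}$, because $\langle\mathbf 1,y^{1-\alpha}\rangle\ge1$ there.

By completeness, the unit sphere about $\mathbf 1/N$ is compact, so $g\ge g^\star+\gamma$ on it for some $\gamma>0$. Convexity along minimizing geodesics gives $g(x)-g^\star\ge\gamma\,d(x,\mathbf 1/N)$ whenever this distance is at least $1$. Hence $\Delta^N_{++}$ is bounded. It is also closed in $\mathbb R^N_{++}$ and not compact, which contradicts the Hopf–Rinow theorem.

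**The lower bound.** Suppose $E_T\le1/N$. Let $o$ be the $T$-th iterate for the noiseless instance $q_0=\mathbf 1/N$. By (2), every entry of $No$ lies in $[e^{-2},4]$. Hence $g_i(o)-1\le2\log N$ for large $N$, and Lemma 3.2 gives

$$\Vert\operatorname{grad}g_i(o)\Vert^2\le4\log N,\qquad\Vert\operatorname{grad}g_{q_0}(o)\Vert^2\le2/N .$$

For independent uniform signs $s_j$, let

$$q:=q_0+\frac1N\sum_{j\le N/2}s_j(e_{2j-1}-e_{2j}).$$

The expectation of $\Vert\operatorname{grad}(g_q-g_{q_0})(o)\Vert^2$ is at most $8\log N/N$. So some choice of signs has $\Vert\operatorname{grad}g_q(o)\Vert\le4\sqrt{\log N/N}$.

On the other hand, $\Vert\sqrt q-\sqrt{q_0}\Vert_2^2\ge\lfloor N/2\rfloor/N$ and $\Vert\sqrt o-\sqrt{q_0}\Vert_2^2\le1/N$. By (2), $g_q(o)-g_q^\star\ge1/3$ for large $N$. The $T$-th iterate $o'$ for $g_q$ therefore satisfies $g_q(o)-g_q(o')\ge1/4$. By g-convexity,

$$2\mathcal R_T\ge d(o,o')\ge\frac{g_q(o)-g_q(o')}{\Vert\operatorname{grad}g_q(o)\Vert}\ge\frac1{16}\sqrt{\frac N{\log N}} .$$

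Both claims now follow as in the proof of Theorem 4.1, with this inequality in place of (4).

## D Proof of Theorem 4.4

Suppose that $E_t\le a/(t\log t)$ for all large $t$. As $k\to\infty$, Lemma 3.2 gives

$$\mathcal R_{2^k}\le6\sqrt{ak}+o(\sqrt k).$$

Also, $E_{2^k}\le2^{-k}$ for large $k$.

Run the scheme on $g_N$. Since $g_N(x)-1\ge x^{(1)}$, the iterate $x_{2^k}$ has first entry at most $2^{-k}$. Thus $g_1(x_{2^k})\ge k\log2$. The function $\sqrt{2(g_1-1)}$ is $1$-Lipschitz, so $\mathcal R_{2^k}\ge\sqrt k$ for large $k$. Hence $a\ge1/36$.

If $\mathrm{Ric}\ge0$, Lemma 4.2 with $b=k/5$ gives $\mathcal R_{2^k}\ge(\sqrt N/70-1)\sqrt{k/5}$ for large $k$. Hence $a\ge cN$.

## E Proof of Proposition 4.5

**The iteration is a scheme.** By [20, Lemmas 5.3 and 5.4], the iterates satisfy $x_t\le\mathbf 1$, and $g\circ\exp$ is $L$-smooth on the corresponding region. It remains to modify the Poincaré metric outside that region.

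Let $\chi(v)=e^v$ for $v\le0$, and let $\chi''(v)=e^v\zeta_0(v)$. Here $\zeta_0$ is smooth and nonincreasing, equals $1$ for $v\le0$, and vanishes for $v\ge\log(3/2)$. Then $0\le\chi''\le\chi'\le\chi\le e^v$.

The Hessian of $v\mapsto g(\chi(v))$ is the sum of a matrix of norm at most $|1-\alpha|$ and a diagonal matrix with entries

$$\chi''\,\bigl(1-A^{(i)}/\chi\bigr)+A^{(i)}(\chi'/\chi)^2 .$$

Such an entry is at most $\chi\le3/2$ when $v^{(i)}\le\log(3/2)$, and at most $1$ otherwise. So the flat metric $\frac{3L}2\Vert\mathrm dv\Vert_2^2$ with $\eta=3/2$ is a scheme, and it produces the stated iterates. Also $E_1\le\log N$, because $0\le\min f$ and $f(\mathbf 1/N)\le\log N$.

**The case $\alpha\ge1$.** Here $g\circ\exp$ is convex. The standard estimate for gradient descent gives, for every $z\in\mathbb R^N_{++}$,

$$g(x_{T+1})-g(z)\le\frac L{2T}\Vert\log z-\log x_1\Vert_2^2 .$$

Take $z=x^\star+\mathbf 1/(NT)$. Since $f$ is nonincreasing in each entry, $g(z)\le g^\star+1/T$. Moreover, $\Vert\log z-\log x_1\Vert_2^2\le N\log^2(2NT)$.

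**The case $\alpha<1$.** Consider one coordinate with $A>0$, and drop its index. Put $z:=A/x-1$ and $w:=xz/L$, so that the next iterate is $x_+=xe^w$. Let $\phi(w):=(1-e^{-w})/w$, a decreasing function. Then $1/x-1/x_+=z\phi(w)/L$. We claim that

$$z\phi(w)\ge\log(1+z).$$

If $z>0$, then $w\le A-x\le v:=\log(1+z)$, because $A\le1$. Hence $z\phi(w)\ge z\phi(v)=(2\cosh v-2)/v\ge v$. If $z<0$, then $w\ge z$, and $z\phi(w)\ge z\phi(z)=1-e^{-z}\ge\log(1+z)$. This proves the claim.

Now let $\Phi(x):=\langle x^\star,1/x\rangle+\langle\mathbf 1,\log x\rangle$, and write $x=\lambda y$ with $y\in\Delta^N_{++}$. The claim gives

$$L\bigl(\Phi(x)-\Phi(x_+)\bigr)\ge K(y)-D(x^\star\Vert A(y))-\log\lambda+\lambda-1 .$$

By Lemma 3.3, $K-D(x^\star\Vert A)\ge\alpha K+(1-\alpha)\operatorname{gap}\ge\operatorname{gap}$. So the right side is at least $g(x)-g^\star$.

We have $\Phi(x_1)=N-N\log N$. Also $1/x_+\le e^x/x\le1/x+2$, so $\Phi(x_{T+1})\ge-N\log(N+2T)$. Summing over the iterations and using monotonicity of the error yields

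$$E_T\le\frac{LN}T\Bigl(1+\log\Bigl(1+\frac{2T}N\Bigr)\Bigr).$$

## F Proof of Lemma 5.4

### F.1 The Metric

Fix a smooth even function $r$ with $0\le r''\le1$, with $r(s)=s^2/2$ near $0$, and with $r'(s)=-1$ for $s\le-2$. Equating signed square roots gives an increasing diffeomorphism $s\mapsto\lambda$ from $\mathbb R$ to $(0,\infty)$ such that $\lambda-1-\log\lambda=r(s)$. By (1), the orthant becomes $\mathbb R\times\Delta^N_{++}$, and

$$g=1+r(s)+f(y).$$

Assign to the instructions $J$ consecutive intervals of $s$, called *slabs*, the last of which ends at $s=-3$. The point $x_1$ lies at the left end of the first slab and has $y=\mathbf 1/N$.

Consider one slab, with its chart, matrix $P$, and map $\Theta$. Let $H:=P^{-1}$. Let $H_+$ be the pullback under $\Theta$ of the metric whose matrix in the next instruction's chart is $P_{\rm next}^{-1}$. For the last slab, reuse its own chart and matrix as the next ones.

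Changes of chart are linear with norm at most $\sqrt N+1$. Hence

$$\Lambda^{-6}I\preceq H,\;H_+\preceq\Lambda^6I,$$

and the first two derivatives of $H_+$ are bounded by $\Lambda^{\mathcal O(1)}$. Let $B$ be a sufficiently large fixed power of $\Lambda$. The exponents in the terms $\Lambda^{\mathcal O(1)}$ below do not depend on $B$.

On the slab, use coordinates $(s,v)$ and define the metric by

$$u=v+\rho(s)\,\Xi(v),\qquad\mathfrak h_0:=\mathrm ds^2+h_s(\mathrm dv,\mathrm dv).$$

The slab has two consecutive parts, each of length $\mathcal O(\log\Lambda)$.

*The neck.* Here $\rho=0$ and $h_s=\beta(s)H$. The function $\beta$ equals $B$ within distance $4$ of both ends of the neck, and

$$1\le\beta\le B,\qquad|\beta'|+|\beta''|\le C\beta,\qquad\int_{\rm neck}\frac{\mathrm ds}{\beta}=1 .$$

To obtain it, center the neck at $0$ and let $\log\beta$ be a narrow mollification of $\min\{\log B,a_0+|s|\}$ on $|s|\le\log B+5$. The integral exceeds $1$ at $a_0=0$ and is less than $1$ at $a_0=2$, so some intermediate $a_0$ works.

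*The transfer.* Center this part at $0$, and let it be $|s|\le s_0+2$ with $s_0:=12\log\Lambda$. The function $\rho$ rises from $0$ to $1$, is constant near both ends, and has $|\rho'|,|\rho''|\le1/4$. Set

$$h_s:=B\bigl(\omega(s)H+\omega(-s)H_+\bigr).$$

Here $\omega$ is smooth with values in $[0,1]$. It equals $1$ for $s\le0$, equals $e^{-s}$ on $[1,s_0]$, vanishes for $s\ge s_0+1$, and satisfies $|\omega'|+|\omega''|\le C(\omega+\Lambda^{-12})$. One of the two weights is always $1$, so $h_s\succeq B\Lambda^{-6}I$ in the transfer.

In both parts we therefore have

$$h_s\succeq I,\qquad\pm\partial_sh_s\preceq Ch_s,\qquad\pm\partial_s^2h_s\preceq Ch_s .\tag{7}$$

Near the right end of a slab, the metric is $\mathrm ds^2+BP_{\rm next}^{-1}$ in the next chart. So the pieces join smoothly. Outside the slabs, continue with the adjacent product metrics.

### F.2 Curvature and Smoothness

The Gauss, Codazzi, and radial curvature equations [17] bound the sectional curvatures of $\mathrm ds^2+h_s$ in absolute value by an absolute constant times

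$$|\partial_sh_s|^2+|\partial_s^2h_s|+|\nabla^{h_s}\partial_sh_s|+|\mathrm{Rm}^{h_s}| .$$

Each norm here is a supremum over $h_s$-unit vectors. The first two terms are bounded by (7). The last two vanish in the neck. In the transfer they are at most $\Lambda^{\mathcal O(1)}B^{-1/2}$, by scaling. So $\mathfrak h_0$ has sectional curvatures in $[-C,C]$.

Let $\Gamma$ denote the Christoffel symbols of $h_s$. The geodesic equations are

$$\ddot s=\tfrac12\,\partial_sh_s(\dot v,\dot v),\qquad\ddot v=-\dot s\,h_s^{-1}(\partial_sh_s)\dot v-\Gamma(\dot v,\dot v).\tag{8}$$

At unit speed, $|\dot s|\le1$ and $|\ddot s|\le C$. In the neck, $u=v$, $\Vert\dot v\Vert_2\le1$, and $\ddot v=-(\beta'/\beta)\dot s\dot v$. In the transfer, $\Vert\dot v\Vert_2$ and $\Vert\ddot v\Vert_2$ are at most $\Lambda^{\mathcal O(1)}B^{-1/2}$.

Since $\Vert\Xi\Vert_\infty\le1$, both cases give $\Vert\dot u\Vert_\infty+\Vert\ddot u\Vert_\infty\le C$. The same bound holds outside the slabs. By (5), the second derivative of $g$ along the geodesic satisfies

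$$\bigl|r''\dot s^2+r'\ddot s+\langle\dot u,\nabla^2F\,\dot u\rangle+\langle\nabla F,\ddot u\rangle\bigr|\le C .$$

Set $\eta_0:=\kappa/C\le1$ with $C$ large, and let $\mathfrak h:=\mathfrak h_0/\eta_0$. Then $\mathfrak h$ has sectional curvatures in $[-\kappa,\kappa]$, and every $g$ is g-$1$-smooth in it. RGD in $\mathfrak h$ with step size $1$ is RGD in $\mathfrak h_0$ with step size $\eta_0$. Since $|r'|\le1$, we have $E_1=\mathcal O(J\log\Lambda)$.

### F.3 The Trajectory

View each step as an $\mathfrak h_0$-geodesic of duration $\eta_0$ with initial velocity $-\operatorname{grad}g$. Put $\xi^2:=h_s(\dot v,\dot v)$. At the start of a step inside a slab,

$$\dot s=1-\rho'\langle\nabla F,\Xi\rangle\in[1/2,3/2].$$

At that moment, $\xi^2\le4\mu/\beta$ in the neck and $\xi^2\le\Lambda^{\mathcal O(1)}/B$ in the transfer.

Along the step, $\dot s^2+\xi^2$ is constant. By (7) and (8), the derivative of $\xi^2$ is at most $C\xi^2$ in absolute value. So $\xi$ grows by at most a constant factor, and $\dot s$ changes by $\mathcal O(\mu)$. Hence $1/4\le\dot s\le2$. The path crosses the slabs in order, in $\mathcal O(J\log\Lambda/\eta_0)$ steps, and each step advances $s$ by at most $2$.

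Call a step *active* if it starts in a neck at distance at least $2$ from both ends. It then stays in that neck, where the momentum $\beta H\dot v$ is conserved and $\dot s=1+\mathcal O(\mu)$. Therefore

$$\frac{\mathrm dv}{\mathrm ds}=-\frac{1+\mathcal O(\mu)}{\beta(s)}\,P\,\nabla F(v_{\rm start}),$$

where $v_{\rm start}$ is the starting point of the step. Every other step has $\xi\le\Lambda^{\mathcal O(1)}B^{-1/2}$ throughout. Within one slab, such steps move $v$ by at most $\mu^2$ in total.

The active steps cover the part of the neck where $\beta\ne B$. So the integral of $1/\beta$ over them is $1-\mathcal O(1/B)$. If the path enters the slab at $u$, then $v$ stays within $\mathcal O(\mu)$ of $u$, and its final value is

$$u-P\nabla F(u)+\mathcal O(\mu^2).$$

At the end of the slab, $\rho=1$, so the position is the image of this value under $\Theta$. For small $\mu$, this is an execution of the instruction.

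The step that leaves the last slab ends with $s\in[-3,-1]$, and with $u$ within $\mu^2$ of the outcome of the execution. From then on, the metric is a flat product. The variable $u$ takes gradient steps on $F$ with the tiny matrix $\eta_0P/B$, so $F$ does not increase. The clock follows $s\mapsto s-\eta_0r'(s)$, so $r(s)\le\mu/2$ after $\mathcal O(\log(1/\mu)/\eta_0)$ further steps. This proves the lemma.

## G Proof of Lemma 5.5

### G.1 The Code

We need a matrix $G$ with $\Vert G\Vert\le1/20$ such that, for every $z$,

$$\text{at most }m/10\text{ entries of }Gz\text{ have absolute value less than }\Vert z\Vert_2/N.\tag{9}$$

Let $G_0$ have independent standard Gaussian entries. Then $\Vert G_0\Vert\le3\sqrt m$ with probability tending to $1$ [19]. Fix a unit vector $z$. By Hoeffding's inequality, the probability that more than $m/20$ entries of $G_0z$ are below $1/50$ in absolute value is at most $e^{-m/800}$.

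The unit sphere has a $10^{-4}$-net with at most $(3\cdot10^4)^{|S|}$ points. For large $n_0$ and $N$, a union bound covers the whole net. Replacing a unit vector by its nearest net point changes at most $m/20$ entries of $G_0z$ by more than $1/100$. Thus $G:=G_0/(60\sqrt m)$ satisfies (9) for large $N$.

Note that $\Vert Gz\Vert_\infty\le1/10$ whenever $\Vert z\Vert_2\le2$.

### G.2 The Registers

Between the update of round $k$ and the point $u_{k+1}$, the position moves by $\mathcal O(\tau^3)$ in $\ell_\infty$. So the $S$-parts of both gradients used in round $k+1$ equal $\gamma_{k+1}+\mathcal O(\tau^3)$. The execution errors are $\mathcal O(\tau^{21/4})$, and the entries of $\nabla F$ lie in $[-1,1]$. Hence

$$\theta_{k+1}=Q(\theta_k-G\gamma_{k+1}+e)+G\gamma_{k+1}+e',\qquad\Vert e\Vert_\infty,\Vert e'\Vert_\infty\le2\tau .$$

Say that register $i$ is:

- *locked* in round $k$ if $(\theta_k-G\gamma_k)^{(i)}$ is within $3\tau$ of $\mathbb Z$;
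- *balanced* in round $k$ if $(\theta_k-G\gamma_{k+1})^{(i)}$ is within $3\tau$ of $\mathbb Z+\frac12$.

A locked register is within $1/8$ of $\mathbb Z$, and a balanced one is within $1/8$ of $\mathbb Z+\frac12$. So the two states exclude each other.

By the property of $Q$, a register that is not balanced in round $k$ is locked in round $k+1$. It is therefore locked in all later rounds. Thus each register is in neither state in at most one round.

Call a round *good* if it is not the last and at most $m/20$ registers are in neither state. By counting, at most $20$ rounds are not good.

### G.3 The Decoder

Call $z\in\mathbb R^S$ with $\Vert z\Vert_2\le2$ a *reading* of $\theta$ if both of the following hold:

- The set $\mathcal J$ of indices at which $\theta-Gz$ is within $3\tau$ of $\mathbb Z$ has at least $m/4$ elements.
- At all but at most $m/20$ of the remaining indices, $\theta$ is within $1/8$ of $\mathbb Z+\frac12$.

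Suppose that $z$ and $z'$ are readings of $\theta$ and $\theta'$, with index sets $\mathcal J$ and $\mathcal J'$, and that $\Vert\theta-\theta'\Vert_\infty\le\tau$. On $\mathcal J$, the entries of $\theta'$ are within $1/8$ of $\mathbb Z$. So $|\mathcal J\setminus\mathcal J'|\le m/20$, and $|\mathcal J\cap\mathcal J'|\ge m/5$.

On this intersection, the entries of $G(z-z')$ are within $7\tau$ of $\mathbb Z$ and have absolute value at most $1/5$. They therefore have absolute value at most $7\tau$. By (9),

$$\Vert z-z'\Vert_2\le7N\tau .\tag{10}$$

Partition $\mathbb R^m$ into cubes of side $\tau/2$. To each cube, assign a reading of some point within $\ell_\infty$-distance $\tau/4$ of the cube. Assign $0$ if no such point has a reading. Let $\mathrm{Dec}_0$ be the convolution of this step function with a product mollifier supported on $[-\tau/4,\tau/4]^m$.

The partial derivatives of $\mathrm{Dec}_0$ up to order three are $\mathcal O(\tau^{-3})$. If $z$ is a reading of $\theta$, then every value averaged in $\mathrm{Dec}_0(\theta)$ is a reading of a point within $\tau$ of $\theta$. By (10), $\Vert\mathrm{Dec}_0(\theta)-z\Vert_2\le7N\tau$.

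Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ within $1/8$ of $\mathbb Z$ and to $0$ within $1/8$ of $\mathbb Z+\frac12$. Let $w\in[0,1]$ be a fixed smooth function of the average $\frac1m\sum_i\chi(\theta^{(i)})$, equal to $0$ when the average is at most $0.4$ and to $1$ when it is at least $0.6$. Define

$$\mathrm{Dec}(\theta):=w\,\mathrm{Dec}_0(\theta)+(1-w)\,\mathrm{Dec}_0\bigl(\theta-\tfrac12\mathbf 1\bigr).$$

Since $m\le1/\tau$, this map satisfies the first claim.

Consider a good round $k$. If $w>0$, at least $0.35m$ registers are locked, so $\gamma_k$ is a reading of $\theta_k$. If $w<1$, at least $0.35m$ registers are balanced, so $\gamma_{k+1}$ is a reading of $\theta_k-\frac12\mathbf 1$. The second claim follows.

## H Proof of Lemma 5.6

We choose $C_1$, then $C_2$, then $C_3$. Below, $C$ and $\mathcal O(\cdot)$ may depend on $\alpha$ and $C_1$, but not on $C_2$ or $C_3$. We take $C_3$ large enough that $\sqrt\tau\le\nu$ and that Lemmas 5.4 and 5.5 apply.

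### H.1 Bounds That Hold in Every Round

The function $\psi$ is Lipschitz and satisfies $|z\psi'(z)|\le C|\psi(z)|$. By (6), for all values of the registers,

$$-C\le V^{(i)}\le C\ell,\qquad\Vert V\Vert_y^2\le2C_1\min\{\delta,1\}.\tag{11}$$

A change $\mathrm da$ changes each $\log y^{(i)}$ by at most $2\Vert\mathrm da\Vert_\infty$. It therefore changes each $\widetilde V^{(i)}$, and also $\Vert\widetilde V\Vert_y^2$, by a relative amount $\mathcal O(\Vert\mathrm da\Vert_\infty)$. So, for fixed $\theta$, the map $a\mapsto\nu V$ has Lipschitz constant $\mathcal O(\nu\ell)\le1/2$ in $\ell_\infty$.

It follows that $(a,\theta)\mapsto(a+\rho\nu V,\theta)$ is a diffeomorphism for each $\rho\in[0,1]$. Its first three derivatives and its inverse Jacobian are bounded by $\tau^{-\mathcal O(1)}$. The same holds for the rounding instruction, since $Q'\ge\tau^2$. Both displacements are at most $1$ in $\ell_\infty$. So the instructions are valid.

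Up to a multiple of $\mathbf 1$, a round changes $\log y$ by $\nu V+\mathcal O(\tau^3)$. By (11), $\langle y,e^{\nu V}\rangle\le1+C\nu$, so each $\log y^{(i)}$ falls by at most $C\nu$ per round. The total number of rounds is $\mathcal O(\log(N/\varepsilon)/\nu)$. Hence $y^{(i)}\ge(\varepsilon/N)^C$ throughout. For large $C_3$, all of the quantities $y^{(i)}$, $\delta$, and $1/N$ are therefore at least $\tau^{1/8}$.

### H.2 The Ideal Direction

Let $W:=\max\{K,\operatorname{gap}\}$. By Lemma 3.3, $W=K$ for $\alpha\le1$ and $W=\operatorname{gap}$ for $\alpha>1$. Initially $W\le\log N$. It suffices to show that a sweep at level $\delta$, starting at a point $y_0$ with $W(y_0)\le\delta$, ends with $W\le(1-\bar\alpha\sigma/2)\delta$.

In logarithmic coordinates, the gradient of $W$ at $y_0$ is $y_0-\varrho$. Here $\varrho=x^\star$ for $\alpha\le1$, and $\varrho=A(y_0)$ for $\alpha>1$. Define the norm

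$$\Vert z\Vert_*:=\max\bigl\{\Vert z\Vert_\infty,\;\Vert z\Vert_{y_0}/\sqrt\delta\bigr\}.$$

The divergence $D$ dominates the squared Hellinger distance, as in (2). By Lemma 3.3 and the triangle inequality, both $q=x^\star$ and $q=A(y_0)$ satisfy $\Vert\sqrt q-\sqrt{y_0}\Vert_2^2\le C\delta$. Writing

$$q-y_0=(\sqrt q-\sqrt{y_0})^2+2\sqrt{y_0}\,(\sqrt q-\sqrt{y_0})$$

and using $q\le2y_0+2(\sqrt q-\sqrt{y_0})^2$, we obtain for both choices of $q$

$$|\langle q-y_0,z\rangle|\le C\delta\Vert z\Vert_*,\qquad\Vert z\Vert_q^2\le C\delta\Vert z\Vert_*^2 .\tag{12}$$

The ideal direction is

$$V^\circ(y):=\psi\Bigl(\frac{A(y)}y-\mathbf 1\Bigr)=2\log\frac{y+A(y)}{2y}.$$

We need three of its properties.

*Descent.* We have $\log(1+z)\le\psi(z)\le z$ for $z\ge-1$. So $\langle y_0,V^\circ(y_0)\rangle\le0$, and Lemma 3.3 gives

$$\langle\varrho-y_0,V^\circ(y_0)\rangle\ge\Bigl\langle\varrho,\log\frac{A(y_0)}{y_0}\Bigr\rangle\ge\bar\alpha\,W(y_0).\tag{13}$$

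*Size.* We have $|\psi(z)|\le2|\sqrt{1+z}-1|$ for $z\ge-1$. So

$$\Vert V^\circ(y_0)\Vert_{y_0}^2\le C_0\min\{\delta,1\},$$

where $C_0$ depends only on $\alpha$. Set $C_1:=16C_0$. Since $y_0\ge\tau^{1/8}\mathbf 1$, we also have $\Vert V^\circ(y_0)\Vert_*\le C\ell$.

*Stability.* If $y$ is proportional to $y_0e^d$ with $\Vert d\Vert_\infty\le1$, then

$$\Vert V^\circ(y)-V^\circ(y_0)\Vert_*\le C\Vert d\Vert_* .\tag{14}$$

To prove this, differentiate along the segment from $0$ to $d$. Entries with $A^{(i)}=0$ are constant. For the others,

$$\dot V^\circ=\frac{2A}{y+A}\Bigl((1-\alpha)(d-\bar d)-\bigl(d-\langle y,d\rangle\mathbf 1\bigr)\Bigr),\qquad\bar d:=\frac{\mathbb E[A_p\langle A_p,d\rangle]}A .$$

By Jensen's inequality, $\Vert\bar d\Vert_\infty\le\Vert d\Vert_\infty$ and $\Vert\bar d\Vert_A\le\Vert d\Vert_A$. Also $yA^2/(y+A)^2\le\min\{y,A\}$. Hence

$$\Vert\dot V^\circ\Vert_\infty\le C\Vert d\Vert_\infty,\qquad\Vert\dot V^\circ\Vert_y\le C\bigl(\Vert d\Vert_A+\Vert d\Vert_y\bigr).$$

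Along the segment, $y$ and $A(y)$ change by bounded factors. Now (12) gives (14).

### H.3 One Sweep

By (11), every point of the sweep is proportional to $y_0e^d$ with $\Vert d\Vert_\infty\le C\sigma\ell\le1/2$. So the norms $\Vert\cdot\Vert_y$ and $\Vert\cdot\Vert_{y_0}$ are within a factor $2$ of each other throughout the sweep. Consequently, $\Vert V\Vert_*\le C\ell$ in every round, and $\Vert d\Vert_*\le C\sigma\ell$ at every point.

Consider a round $k$ in the visit to $S$ that is not among the $20$ exceptions of Lemma 5.5. Put $z_k:=A(y_k)/y_k-\mathbf 1$, so that $-\gamma_k=y_kz_k$ on $S$. For some $w\in[0,1]$, the argument of $\psi$ in (6) is

$$w\,z_k+(1-w)\,z_{k+1}\frac{y_{k+1}}{y_k}+\mathcal O(\tau^{3/4}),\qquad\text{where }\frac{y_{k+1}}{y_k}=e^{\mathcal O(\nu\ell)} .$$

The function $\psi$ is monotone and Lipschitz, with $|z\psi'(z)|\le C|\psi(z)|$. So, entry-wise on $S$,

$$|\widetilde V-V^\circ(y_0)|\le|V^\circ(y_k)-V^\circ(y_0)|+|V^\circ(y_{k+1})-V^\circ(y_0)|+C\nu\ell\,|V^\circ(y_{k+1})|+C\tau^{3/4}.$$

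Let $V^\circ_S$ be the restriction of $V^\circ(y_0)$ to $S$. By (14),

$$\Vert\widetilde V-V_S^\circ\Vert_*\le C\bigl(\sigma\ell+\nu\ell^2+\sqrt\tau\bigr)\le C/C_2 .$$

Every $z$ satisfies $\Vert z\Vert_{y_0}^2\le\min\{\delta,1\}\Vert z\Vert_*^2$. For large $C_2$, it follows that $\Vert\widetilde V\Vert_{y_k}^2\le C_1\min\{\delta,1\}$. So the cutoff is inactive, and $V=\widetilde V$.

Each exceptional round contributes an error of norm at most $C\nu\ell\le C\sigma/C_2$. Summing over all rounds and blocks, the total displacement $d$ of the sweep satisfies

$$\Vert d-\sigma V^\circ(y_0)\Vert_*\le C\sigma/C_2 .$$

The Hessian of $K$ in logarithmic coordinates is $\operatorname{Cov}_y$, and that of $\operatorname{gap}$ is given by (5). By (12), the second derivative of $W$ along $d$ is therefore at most

$$\Vert d\Vert_y^2+|1-\alpha|\,\Vert d\Vert_{A(y)}^2\le C\delta\Vert d\Vert_*^2\le C\delta\sigma^2\ell^2=C\delta\sigma/C_2 .$$

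Taylor's theorem, (12), and (13) now show that the sweep ends with

$$W\le(1-\bar\alpha\sigma)\,W(y_0)+C\sigma\delta/C_2\le(1-\bar\alpha\sigma/2)\,\delta ,$$

provided that $C_2$ is large. By induction over the sweeps, the execution ends with $\operatorname{gap}\le W\le\varepsilon/2$. ∎
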